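# Banded orthogonal prefilters and their optimal variance reduction in multiscale local polynomial decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiscale local polynomial transform moves from a fine grid to a coarse one through a prefilter. An orthogonal prefilter of order $p$ reproduces polynomials of degree below $p$ and keeps white noise white, multiplying its variance by a factor $\gamma$, ideally $1/2$. Jansen and Amghar proved existence for $p=2$, without band structure, and left the banded case open. We first give a convex criterion, for every order $p\ge2$ and every design, that decides existence up to a factor five in the width and constructs the filter. We then find how the best $\gamma$ depends on a sufficiently large half-width $w$. For $n\ge w$ covariates with comparable gaps, the first one being retained, $\gamma-1/2$ has exact order $w^{-(2p-1)/(2p-2)}+1/n$. Without the boundary rows, and for $n$ at least a large multiple of $w^2$, the worst case has exact order $w^{-2r/(2r-1)}$, where $r=\lceil p/2\rceil$. For uniform random covariates and $\log^2n\le w\le n^{1/5}$, this interior rate becomes $(\log n/w^3)^{2r/(4r-3)}$ with probability tending to one. It is sharp up to constants for even $p$, and up to a power of $\log n$ for odd $p$.

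## 1 Introduction

The multiscale local polynomial transform [Jansen, 2013, Jansen and Amghar, 2017] is a Laplacian pyramid for irregularly spaced observations. Each level keeps every other covariate value, and a prefilter computes the coarse data at the retained points. A good prefilter reproduces polynomials, so that the details are sparse. It has orthogonal rows of equal norm, so that the errors stay uncorrelated and homoscedastic. It roughly halves the variance. Finally, it is a band matrix, so that a singularity affects only nearby coefficients.

The closest earlier result is Lemma 3 of Jansen and Amghar [2017]. It treats the reproduction of linear functions, with both end points left out of the coarse grid, and provides an orthogonal prefilter whose variance factor is an explicit function of the design. That factor is observed empirically to be near $1/2$. The matrix has no band structure, and the authors point out that they can neither construct a banded one nor decide whether one exists. We know of no later solution.

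Related constructions meet part of the requirements. Coiflet filters halve the variance exactly, on an unbounded equispaced grid [Daubechies, 1992, Monzón et al., 1999]. Orthogonal wavelets on an interval use a preconditioning step at the edges [Cohen et al., 1993]. Discrete multiwavelets and samplets [Alpert et al., 1993, Harbrecht and Multerer, 2022, Giacchi et al., 2026] are local and orthogonal on scattered points, but their coarse coefficients are local moments rather than values at prescribed points.

This paper constructs prefilters of every order that meet all four requirements on sufficiently regular designs, including uniform random ones. It also proves lower bounds on the price of the band structure. In the setting of the lemma just cited, the excess over $1/2$ at half-width $w$ has order $w^{-2}$ in the worst case over long designs with comparable gaps. For uniform random designs it has order $w^{-6}\log^2n$, in the range $\log^2n\le w\le n^{1/5}$.

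Two known ideas are used. Our filters have two layers of staggered blocks, the form known for banded orthogonal matrices [Strang, 2011, Gross et al., 2012]. The quadratic forms passed between the blocks are storage functions in the sense of Willems [1972]. One of them is found by spectral factorisation, as in Willems and Trentelman [1998].

Section 2 fixes the setting. Section 3 presents the criterion and the construction, and Section 4 derives the rates. Section 5 summarises the algorithm and states what remains open. The longer proofs are in the appendices.

## 2 Prefilters in Multiscale Local Polynomial Decompositions

### 2.1 One step of the transform

At level $j$, the transform computes $\boldsymbol s_j=\widetilde{\mathbf F}_j\boldsymbol s_{j+1}$ and $\boldsymbol d_j=\boldsymbol s_{j+1}-\mathbf P_j\boldsymbol s_j$, where $\mathbf P_j$ is a local polynomial smoother. Our subject is the prefilter $\widetilde{\mathbf F}_j$, and we drop the level index and the tilde.

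Let $x_1<\dots<x_n$ be the design. The set $E$ of retained indices consists of either all odd or all even indices. Put $\sigma_i=1$ for $i\in E$ and $\sigma_i=-1$ otherwise. Fix $p\ge2$ and let $r=\lceil p/2\rceil$. Let $\mathcal P$ be the space of real polynomials of degree below $p$. For $q\in\mathcal P$, write $\boldsymbol q=(q(x_i))_{i\le n}$. Vector norms are Euclidean and matrix norms are spectral.

**Definition 1** *A prefilter on $R\subset E$ is a real matrix $\mathbf F=(F_{ki})_{k\in R,\,i\le n}$ with*

$$(\mathbf F\boldsymbol q)_k=q(x_k)\qquad(k\in R,\ q\in\mathcal P).\tag{1}$$

*It has half-width $w$ if $F_{ki}=0$ for $|i-k|>w$. It is orthogonal with factor $\gamma$ if $\mathbf F\mathbf F^T=\gamma\mathbf I$.*

Let $\gamma(w)$ be the smallest factor of an orthogonal prefilter on $E$ with half-width $w$. For $w\le n/3$, define $\gamma^\circ(w)$ in the same way on the interior set $E^\circ=\{k\in E:w<k\le n-w\}$. Plain subsampling $\mathbf J$ has factor one, and rows can be deleted, so $\gamma^\circ(w)\le\gamma(w)\le1$. Lemma 1 of Jansen and Amghar [2017] gives $\gamma(w)\ge|E|/n$, which explains the target $1/2$.

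### 2.2 Assumptions on the design

Affine changes of the covariate do not affect Definition 1. We therefore scale the gaps to be of order one.

**Definition 2** *Let $1\le s<n$ be an integer and let $\kappa\ge1$. The design is $(s,\kappa)$-regular if*

$$(j-i)/\kappa\le x_j-x_i\le\kappa(j-i)\qquad\text{whenever }j-i\ge s.\tag{2}$$

*It is also balanced if*

$$\sum_{l=1}^m(x_{2l}-x_{2l-1})\ge m/\kappa\qquad\text{for }s\le m\le n/2.\tag{3}$$

Regularity implies $|x_j-x_i|\le\kappa\max(s,|j-i|)$ for all $i,j$. A design with all gaps in $[1/\kappa,\kappa]$ is $(1,\kappa)$-regular and balanced.

The *uniform random design* has $x_1=0$ and independent standard exponential gaps. Up to an affine map, it is an ordered uniform sample. By Chernoff's bound, an average of $m$ gaps falls outside $[1/2,2]$ with probability at most $2e^{-m/6}$. Hence, with probability $1-O(1/n)$, this design is $(s,2)$-regular and balanced for $s=\lceil18\log n\rceil$.

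The letters $c,C$ denote positive constants that depend only on $p$ and $\kappa$, and $C_0$ is a sufficiently large constant of this kind. The symbol $\asymp$ means equality up to such constants.

### 2.3 Local quadratic forms

For a set $I$ of indices, such as an index interval $(a,b]$, define quadratic forms on $\mathcal P$ by

$$G_I(q)=\sum_{i\in I}q(x_i)^2,\qquad S_I(q)=\sum_{i\in I}\sigma_iq(x_i)^2,\qquad\text{so that}\quad 2G_{I\cap E}=G_I+S_I.\tag{4}$$

Inequalities between forms are meant for all $q\in\mathcal P$. We also use the norms $|q|_{z,N}^2=\sum_{a<p}N^{2a}q^{(a)}(z)^2$, which satisfy

$$|q|_{z,N}^2\le(N/\ell)^{2p-2}|q|_{z,\ell}^2\qquad(N\ge\ell).\tag{5}$$

**Lemma 1** *Let the design be $(s,\kappa)$-regular. Let $I$ be an interval of $N\ge ps$ indices with $|x_i-z|\le\kappa N$ for $i\in I$. Then $G_I(q)\asymp N|q|^2_{z,N}$. Moreover, $|S_{I'}(q)|\le C|q|_{z,N}^2$ for every subinterval $I'\subset I$.*

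**Proof.** On $[z-\kappa N,z+\kappa N]$, Taylor's formula gives $q^2+N|(q^2)'|\le C|q|^2_{z,N}$. This bounds $G_I$ from above. It also bounds $S_{I'}$, because an alternating sum is at most the supremum plus the total variation of its terms.

For the lower bound, put $d=\lfloor N/p\rfloor\ge s$. The interval $I$ contains $d$ disjoint progressions of length $p$ and step $d$. On each of them, the points $(x_i-z)/N$ lie in $[-\kappa,\kappa]$ and are at least $1/(2p\kappa)$ apart. By Lagrange interpolation, $|q|^2_{z,N}$ is at most $C$ times the sum of $q(x_i)^2$ over the progression. Now add the $d$ inequalities. □

## 3 Banded orthogonal prefilters

We start with a single block. The next lemma is an abstract form of the completion in Equations (23)–(25) of Jansen and Amghar [2017].

**Lemma 2** *Let $U:\mathcal P\to\mathbb R^{N}$ and $V:\mathcal P\to\mathbb R^{N'}$ be linear, with $N\ge N'+p$. A matrix with $\mathbf FU=V$ and $\mathbf F\mathbf F^T=\gamma\mathbf I$ exists if and only if $\|Vq\|^2\le\gamma\|Uq\|^2$ for all $q$.*

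**Proof.** Necessity is clear. Conversely, define $\mathbf A$ by $\mathbf AUq=Vq$ on the range of $U$, and by zero on its orthogonal complement. Then $\|\mathbf A\|^2\le\gamma$. Choose $\mathbf N$ with $N'$ orthonormal rows in that complement, and a square matrix $\mathbf L$ with $\mathbf L\mathbf L^T=\gamma\mathbf I-\mathbf A\mathbf A^T$. Since $\mathbf A\mathbf N^T=\mathbf 0$, the matrix $\mathbf F=\mathbf A+\mathbf L\mathbf N$ has both properties. □

Without a band constraint, and for $n\ge|E|+p$, the best factor is therefore $\max_{q\neq0}G_E(q)/G_{(0,n]}(q)$. For $p=2$ this is the value in Lemma 3 of Jansen and Amghar [2017].

To obtain a band, we cut the design into cells and let neighbouring cells exchange part of their forms $G_I$. Let $\ell\ge p$ be an integer. Take cuts $0=t_0<\dots<t_K=n$ such that each cell $B_m=(t_{m-1},t_m]$ has between $2\ell$ and $4\ell$ elements. We look for quadratic forms $\Phi_m$ on $\mathcal P$, with $\Phi_0=\Phi_K=0$, such that

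$$-G_{(t_m,t_m+\ell]}\le\Phi_m\le G_{(t_m-\ell,t_m]}\qquad(0<m<K),\tag{6}$$

$$G_{B_m\cap R}\le\gamma\,(G_{B_m}+\Phi_{m-1}-\Phi_m)\qquad(1\le m\le K).\tag{7}$$

For given $\gamma$, this is a system of $O(n/\ell)$ linear matrix inequalities of size $p\times p$.

**Theorem 1** *Consider any design, any $R\subset E$ and any $\gamma>0$, with $\ell$ and the cuts as above.*

*(a) If (6)–(7) is solvable, then there is an orthogonal prefilter on $R$ with factor $\gamma$ and half-width $5\ell$.*

*(b) If there is a prefilter on $R$, orthogonal or not, with half-width $\ell$ and $\|\mathbf F\|^2\le\gamma$, then (6)–(7) is solvable.*

**Proof.** (a) The windows $(t_m-\ell,t_m+\ell]$, $0<m<K$, are disjoint. By (6), the forms

$$G_{(t_m-\ell,t_m]}-\Phi_m\qquad\text{and}\qquad G_{(t_m,t_m+\ell]}+\Phi_m$$

are nonnegative. As $\ell\ge p$, each is the squared norm of a linear map $\mathcal P\to\mathbb R^\ell$. Stack these two maps. For every $q$, the stacked vector has the same norm as the restriction of $\boldsymbol q$ to the window. Hence a single orthogonal matrix $\mathbf Q_m$ maps that restriction to the stacked vector, for all $q$.

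Let $\mathbf Q$ act as $\mathbf Q_m$ on each window and as the identity elsewhere. The restriction of $\mathbf Q\boldsymbol q$ to $B_m$ has squared norm $(G_{B_m}+\Phi_{m-1}-\Phi_m)(q)$. Also $|B_m\setminus R|\ge\ell\ge p$. By (7) and Lemma 2, some $\mathbf F_m$ with $\mathbf F_m\mathbf F_m^T=\gamma\mathbf I$ maps this restriction to $(q(x_k))_{k\in B_m\cap R}$. Then

$$\mathbf F=\operatorname{diag}(\mathbf F_1,\dots,\mathbf F_K)\,\mathbf Q$$

is an orthogonal prefilter. A row with index in $B_m$ is supported on $(t_{m-1}-\ell,t_m+\ell]$, so the half-width is at most $5\ell$.

(b) The matrix $\mathbf I-\mathbf F^T\mathbf F/\gamma$ is positive semidefinite, and its entries vanish for $|i-j|>2\ell$. Cholesky elimination preserves this band, and a zero pivot comes with a zero row. So the matrix is a sum of terms $\boldsymbol\theta\boldsymbol\theta^T$, with each $\boldsymbol\theta$ supported within distance $\ell$ of some index in $\{1,\dots,n\}$, called its centre. Add the rows of $\mathbf F/\sqrt\gamma$ to this family, giving row $k$ the centre $k$. Now $\sum\boldsymbol\theta\boldsymbol\theta^T=\mathbf I$.

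Let $\mathbf M_t$ be the sum of the terms with centre at most $t$. Both $\mathbf M_t$ and $\mathbf I-\mathbf M_t$ lie between $\mathbf 0$ and $\mathbf I$. The first involves only indices up to $t+\ell$, and the second only indices above $t-\ell$. At an inner cut $t$, it follows that

$$G_{(0,t-\ell]}(q)\le\boldsymbol q^T\mathbf M_t\boldsymbol q\le G_{(0,t+\ell]}(q).$$

Thus $\Phi_m(q)=G_{(0,t_m]}(q)-\boldsymbol q^T\mathbf M_{t_m}\boldsymbol q$ satisfies (6) and vanishes for $m=0,K$. Moreover, $(G_{B_m}+\Phi_{m-1}-\Phi_m)(q)$ is the sum of $(\boldsymbol\theta^T\boldsymbol q)^2$ over the centres in $B_m$. Keeping only the rows of $\mathbf F/\sqrt\gamma$ and using (1) gives (7). □

In particular, exact orthogonality costs at most a factor five in width, compared with a mere bound on the norm.

From now on, the design is $(s,\kappa)$-regular. In the upper bounds we have $C_0s\le w\le n$, and we take $\ell=\lfloor w/5\rfloor$ and $K=\lfloor(n-1)/(2\ell)\rfloor$. For $0<m<K$, the cut $t_m$ is the element of $\{2m\ell,2m\ell+1\}$ that lies in $E$.

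**Lemma 3** *There is a constant $c_0>0$ with the following property. Let $\epsilon\ge0$, and let $\Psi_m$ be quadratic forms with $\Psi_0=\Psi_K=0$ and*

$$|\Psi_m(q)|\le c_0\,\ell\,|q|^2_{x_{t_m},\ell}\qquad(0<m<K).\tag{8}$$

*If*

$$S_{B_m}+\Psi_m-\Psi_{m-1}\le\epsilon\,G_{B_m}\tag{9}$$

*holds for all $m$, then $\gamma(w)\le(1+\epsilon)/2$. If it holds for $1<m<K$ and $w\le n/3$, then $\gamma^\circ(w)\le(1+\epsilon)/2$.*

**Proof.** Take $\gamma=(1+\epsilon)/2$ and $\Phi_m=\Psi_m/(1+\epsilon)$. Lemma 1 turns (8) into (6), and (4) turns (9) into (7). The first and last cells do not meet $E^\circ$. So for $R=E^\circ$, their inequalities (7) already follow from (6). □

## 4 The choice of the filter width

### 4.1 Filtering up to the boundary

The dyadic subsampling in Definition 1 of Jansen and Amghar [2017] retains the first point. For that scheme, the next result gives the exact rate on every regular balanced design.

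**Theorem 2** *Let the design be $(s,\kappa)$-regular, let $C_0s\le w\le n$, and put $\alpha=(2p-1)/(2p-2)$.*

*(a) For either choice of $E$, we have $\gamma(w)\le\frac12+C\,(w^{-\alpha}+1/n)$.*

*(b) If the design is balanced and $1\in E$, then $\gamma(w)\ge\frac12+c\,(w^{-\alpha}+1/n)$.*

*For the uniform random design, these conclusions hold simultaneously for $C_0\log n\le w\le n$, with probability $1-O(1/n)$.*

**Proof.** (a) Let $T=\min(n,\delta\ell^\alpha)$, with a small constant $\delta$ chosen below. For large $C_0$ we have $T\ge4\ell$. Merge consecutive cells into groups of between $T$ and $3T$ indices. By Lemma 1, every group $I=(a,b]$ satisfies $S_I\le\epsilon G_I$, where $\epsilon=C_1/T$ and $C_1$ does not depend on $\delta$. Define

$$\Psi_m=\epsilon\,G_{(a,t_m]}-S_{(a,t_m]}\qquad(a\le t_m<b),$$

and $\Psi_K=0$. These forms vanish at the ends of all groups. In the last cell of a group, (9) reduces to $S_I\le\epsilon G_I$. In the other cells it is an equality.

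With $z=x_{t_m}$, Lemma 1 and (5) give

$$|\Psi_m(q)|\le C|q|^2_{z,|I|}\le C(T/\ell)^{2p-2}|q|^2_{z,\ell}\le C\delta^{2p-2}\ell\,|q|^2_{z,\ell}.$$

So (8) holds for small $\delta$, and Lemma 3 applies.

(b) Let $T=\min(n,\lceil Aw^\alpha\rceil)$ with a large constant $A$. Take $q(x)=(x_T-x)^{p-1}$ and $g=q^2$. Write

$$G=G_{(0,T]}(q),\qquad S=S_{(0,T]}(q),\qquad H=G_{(T,\min(n,T+w)]}(q).$$

Then $G\le CT^{2p-1}$ and $H\le Cw^{2p-1}$, with $H=0$ if $T=n$.

Since $1\in E$ and $g(x_T)=0$, we have $S=\sum_{2l\le T}[g(x_{2l-1})-g(x_{2l})]$, and all terms are nonnegative. For $l\le T/4$, regularity gives $-g'\ge cT^{2p-3}$ on $[x_{2l-1},x_{2l}]$. By (3), $S\ge cT^{2p-2}$. For large $A$, this implies $H\le S/2$.

Apply an optimal prefilter to the vector that equals $\boldsymbol q$ up to index $T+w$ and is zero afterwards. Each row $k\le T$ returns $q(x_k)$. Hence $(G+S)/2\le\gamma(w)(G+H)$, and

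$$2\gamma(w)-1\ge\frac{S-H}{G+H}\ge\frac cT.$$

The statement about the random design follows from Section 2.2. □

The losses need not accumulate over the levels of the transform.

**Corollary 1** *Let the design at the finest level $J$ be $(s,\kappa)$-regular, and subsample dyadically down to a level $L$ with $n_L$ points. Suppose that $w,n_L\ge C_0s$. Then there are orthogonal prefilters, with $O(nw)$ nonzero entries in total, that map unit white noise to white noise at level $L$ with variance at most $2^{L-J}\exp\{C(w^{-\alpha}+1/n_L)\}$.*

**Proof.** A subsampled design, divided by two, is again $(s,\kappa)$-regular. Apply Theorem 2(a) at level $j$ with $w_j=\min(n_{j+1},\lceil2^{(J-1-j)/2}w\rceil)$. The sums of $w_j^{-\alpha}+1/n_{j+1}$ and of $n_jw_j$ are bounded by geometric series. □

### 4.2 Filtering in the interior

The obstruction in Theorem 2(b) sits at the boundary. In the interior, the rate is governed by the difference between even and odd gaps.

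Let $\chi=(1+\sigma_i)/2$ on $(x_{i-1},x_i]$, and $\chi=1/2$ outside $(x_1,x_n]$. Define the imbalance at scale $T$ by

$$M(T)=\sup_{|z-z'|\le T}\left|\int_z^{z'}\left(\chi-\tfrac12\right)\right|.\tag{10}$$

**Proposition 1** *Let the design be $(s,\kappa)$-regular and let $C_0s\le w\le n/3$. There are constants $c,C$ such that, if $T\ge w$ and*

$$M(T)/T^2\le c\,(w/T)^{2r},\tag{11}$$

*then $\gamma^\circ(w)\le\frac12+CM(T)/T^2$. If $p=2$ and $1,n\notin E$, the same bound holds for $\gamma(w)$.*

**Proof.** See Appendix A.

For the lower bounds, a *test function* is a smooth function with compact support in $(-1,1)$. Fix a nonzero even test function once and for all, and let $\psi$ be its square. Put

$$Y(z)=\sum_i\sigma_i\,\psi\!\left(\frac{x_i-z}T\right),\qquad z\in Z=[x_{w+1}+T,\ x_{n-w}-T].\tag{12}$$

**Proposition 2** *Let the design be $(s,\kappa)$-regular, and let $s\le w\le T\le cn$ with $c$ small. Put $\epsilon=\max(0,2\gamma^\circ(w)-1)$.*

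*(a) If $p$ is even, then $T^{-1}\sup_ZY\le C\{\epsilon+(w/T)^{2r}\}$.*

*(b) If $p$ is odd and $T^2\le nw$, then $(nT)^{-1}\int_Z|Y|\le C\{\epsilon+(w/T)^{2r}+1/n\}$.*

**Proof.** See Appendix B.

**Theorem 3** *(a) On every $(s,\kappa)$-regular design, and for $C_0s\le w\le n/3$,*

$$\gamma^\circ(w)\le\tfrac12+C\,w^{-2r/(2r-1)}.$$

*(b) For every $w\ge1$, every $n\ge C_0w^2$ and either choice of $E$, there is a design with all gaps in $[1/2,3/2]$ on which*

$$\gamma^\circ(w)\ge\tfrac12+c\,w^{-2r/(2r-1)}.$$

*If $p=2$ and $1,n\notin E$, both statements also hold for $\gamma(w)$.*

**Proof.** (a) We have $M(T)\le T/2$. For $T=\delta w^{2r/(2r-1)}$, we also have $(w/T)^{2r}=\delta^{1-2r}/T$. So (11) holds for small $\delta$, and $T\ge w$ for large $C_0$. Apply Proposition 1.

(b) Take $T=Aw^{2r/(2r-1)}$ with $A$ large, and

$$x_i=i+\tfrac14\sigma_i\sin(i/T).$$

Expand each term of (12) around $i$. The zeroth order terms add up to $O(1/T)$, since their alternating sum is a constant multiple of the alternating sum of their second differences. The remainders also add up to $O(1/T)$. The first order terms form a Riemann sum, so

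$$Y(z)=\tfrac14\int\sin(t+z/T)\,\psi'(t)\,dt+O(1/T)=-a\cos(z/T)+O(1/T),$$

where $a=\frac14\int\psi(t)\cos t\,dt>0$.

Choose $C_0$ large in terms of $A$. Then $Z$ has length of order $n$ and contains a full period of the cosine. Thus $\sup_ZY\ge c$ and $\int_Z|Y|\ge cn$, with $c$ independent of $A$. For odd $p$ we also have $T^2/w\le A^2w^{5/3}\le n$. Proposition 2 now yields

$$c/T\le C\{\epsilon+A^{1-2r}/T+1/n\}.$$

For large $A$ and $C_0$, the last two terms are absorbed by the left side. Hence $\epsilon\ge c/T$.

The final statement follows from Proposition 1 and $\gamma(w)\ge\gamma^\circ(w)$. □

Consequently, no fixed width halves the variance exactly on all designs with gaps in $[1/2,3/2]$, even away from the boundary.

### 4.3 Random covariates

In a random design, even and odd gaps largely cancel, and the rate improves.

**Theorem 4** *Consider the uniform random design, and let $w=w_n$ satisfy $\log^2n\le w\le n^{1/5}$. Put $\beta=2r/(4r-3)$. With probability tending to one,*

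$$\gamma^\circ(w)-\tfrac12\asymp\left(\frac{\log n}{w^3}\right)^{\beta}\qquad\text{for even }p,$$

$$c\left(\frac1{w^3}\right)^{\beta}\le\gamma^\circ(w)-\tfrac12\le C\left(\frac{\log n}{w^3}\right)^{\beta}\qquad\text{for odd }p.$$

*If $p=2$ and $1,n\notin E$, then also $\gamma(w)-\frac12\asymp w^{-6}\log^2n$ with probability tending to one.*

**Proof.** See Appendix C.

## 5 Conclusions

### 5.1 Summary of the algorithm

Given a design, an order $p$ and a half-width $w$ with $5p\le w\le n$, the prefilter is built in four steps.

- **Cut** the indices into cells, with $\ell=\lfloor w/5\rfloor$.
- **Solve** (6)–(7) for the desired $\gamma$. If there is no solution, no orthogonal prefilter of half-width $\ell$ has that factor. On regular designs, the proof of Theorem 2(a) and Appendix A give explicit solutions for the stated factors.
- **Transform** the data in the window around each cut by $\mathbf Q_m$.
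- **Filter** each cell by the matrix $\mathbf F_m$ from Lemma 2.

Each $\mathbf Q_m$ can be taken as a product of at most $p$ Householder reflections. In Lemma 2, at most $p$ reflections on each side reduce $\mathbf A$ to a block of size at most $p\times p$. Outside that block $\mathbf L$ is then $\sqrt\gamma\,\mathbf I$, and $\mathbf N$ selects coordinates. For fixed $p$, the filter of Theorem 2(a) can therefore be designed and applied in $O(n)$ arithmetic operations and square roots, whatever its width.

### 5.2 Discussion

On regular designs, polynomial reproduction of any order is compatible with exact orthogonality, a band structure and a variance factor close to $1/2$. Theorem 2 measures the loss caused by a retained end point. Theorems 3 and 4 measure the smaller loss caused by irregular gaps.

Some questions remain open. Theorem 1 locates the minimal width only up to a factor five. The bounds of Theorem 4 differ by a power of $\log n$ for odd $p$. For $p\ge3$ with both end points omitted, Theorem 2(a) and the interior lower bounds apply to $\gamma(w)$, but they do not match. We have not optimised the constants or tested the filters numerically.

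## A Proof of Proposition 1

**Step 1: a differential inequality.** We claim that there are constants $\omega_{ab}$, depending only on $r$, such that

$$\Omega(z)=\sum_{a+b\le2r-1}\omega_{ab}T^{a+b}q^{(a)}(z)q^{(b)}(z)$$

satisfies

$$T^2(q')^2+T^4(q'')^2\le2q^2+T\Omega'\tag{13}$$

for every polynomial $q$ of degree below $2r$.

By scaling, assume $T=1$. For $r=1$, take $\Omega=qq'$. For $r\ge2$, consider the real even polynomial $\pi(u)=2+u^2-u^4+2(-1)^ru^{2r}$. On the imaginary axis,

$$\pi(\mathrm i\xi)=2-\xi^2-\xi^4+2\xi^{2r}>0.$$

Collecting the roots in the left half plane gives a real polynomial $h$ of degree $r$ with $\pi(u)=h(u)h(-u)$.

Write $\equiv$ for equality up to the derivative of a fixed combination of products $q^{(a)}q^{(b)}$ with $a+b\le2r-1$. The product rule gives $q^{(a)}q^{(b)}\equiv(-1)^aq\,q^{(a+b)}$ for $a+b\le2r$. With $\partial=d/dz$, and using $q^{(2r)}=0$,

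$$(h(\partial)q)^2\equiv q\,\pi(\partial)q=2q^2+qq''-qq^{(4)}\equiv2q^2-(q')^2-(q'')^2.$$

The left side is nonnegative, which proves (13).

**Step 2: smoothing the design.** Write $M=M(T)$ and $X(z)=\int_{x_1}^z\chi$. Fix an even test function $\rho$ that is a probability density. Let $\Theta$ be the convolution of $X$ with $T^{-1}\rho(\cdot/T)$, and put $D=X-\Theta$. The convolution preserves linear functions, and $X(z)-z/2$ changes by at most $M$ over a distance $T$. Hence

$$|D|\le M,\qquad0\le\Theta'\le1,\qquad|\Theta''|\le CM/T^2.$$

For $q\in\mathcal P$ and $g=q^2$, we have almost everywhere

$$\chi g'=(\Theta'g+Dg')'-\Theta''g-Dg''.\tag{14}$$

By (13),

$$T^2|g''|\le2\{q^2+T^2(q')^2+T^4(q'')^2\}\le6g+2T\Omega'.$$

With $\Lambda=\Theta'g+Dg'+2M\Omega/T$, it follows that

$$\chi g'\le\Lambda'+CMT^{-2}g.\tag{15}$$

**Step 3: the interior bound.** For $0<m<K$, define $\Psi_m(q)=-\Lambda(x_{t_m})$. The inner cuts lie in $E$, so for $1<m<K$,

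$$S_{B_m}(q)=\sum_{k\in B_m\cap E}[g(x_k)-g(x_{k-1})]=\int_{x_{t_{m-1}}}^{x_{t_m}}\chi g'.$$

By Taylor's formula and Lemma 1, the integral of $g$ over the same interval is at most $CG_{B_m}(q)$. Integrating (15) thus gives (9) with $\epsilon=CM/T^2$.

Next, $|q^{(a)}(z)q^{(b)}(z)|\le\ell^{-a-b}|q|_{z,\ell}^2$. Since $T\ge\ell$, we obtain

$$|\Lambda(z)|\le C\left(1+\frac{MT^{2r-2}}{\ell^{2r-1}}\right)|q|^2_{z,\ell}.$$

Condition (11) says that $MT^{2r-2}\le cw^{2r}$. So (8) holds when $c$ is small and $C_0$ is large. Lemma 3 gives the bound on $\gamma^\circ(w)$.

**Step 4: all rows, when $p=2$ and $1,n\notin E$.** Replace $\Theta$ by

$$\Theta_*(z)=\max\{\Theta(z)-M,\ 0,\ X(x_n)+z-x_n\}.$$

On $[x_1,x_n]$, all three functions lie below $X$. Therefore $D_*=X-\Theta_*$ satisfies $0\le D_*\le2M$ there, and it vanishes at both ends.

Each of the three functions becomes convex after adding $CMT^{-2}z^2/2$, and so does their maximum. Hence the right derivative $\theta$ of $\Theta_*$ satisfies $d\theta\ge-CMT^{-2}dz$ as a measure. Also $0\le\theta\le1$.

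Put $\Lambda_*=\theta g+D_*g'$, and let $\Psi_m(q)=-\Lambda_*(x_{t_m})$ at the inner cuts. Identity (14) holds in the sense of measures for $\Theta_*$ and $D_*$. Since $q$ is linear, $D_*g''\ge0$. So, on $(x_1,x_n]$,

$$\chi g'\,dz\le d\Lambda_*+CMT^{-2}g\,dz.$$

As in Step 3, this gives (9) for $1<m<K$, and (8) follows from (11). For the outer cells,

$$S_{B_1}(q)=\int_{x_1}^{x_{t_1}}\chi g',\qquad S_{B_K}(q)=\int_{x_{t_{K-1}}}^{x_n}\chi g'-g(x_n).$$

Since $\Lambda_*(x_1)\ge0$ and $\Lambda_*(x_n)\le g(x_n)$, inequality (9) holds there too, with $\Psi_0=\Psi_K=0$. Lemma 3 completes the proof. □

## B Proof of Proposition 2

Let $\mathbf F$ attain $\gamma^\circ(w)$, so that $2\|\mathbf F\|^2\le1+\epsilon\le2$. Put $\mathbf H=\mathbf F-\mathbf J$, with $\mathbf J$ the subsampling matrix for $E^\circ$. Then $\mathbf H$ annihilates $\mathcal P$, has half-width $w$, and has norm at most two. Write $\eta=w/T$.

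For a test function $v$, let $v_z(x)=v((x-z)/T)$, and identify $v_z$ with its vector of values on the design. This vector has $O(T)$ nonzero entries. Constants below may depend on the test functions, of which only finitely many fixed ones are used.

**Step 1: the leading error of the filter.** Let $\boldsymbol\mu=\mathbf H\,(x_i^p/p!)_{i\le n}$. Consider the rows in an interval $I$ of at most $w$ indices, and put $y=x_{\min I}$. These rows involve at most $3w$ points, all within $2\kappa w$ of $y$. Replacing $x^p$ by $(x-y)^p$ does not change $\boldsymbol\mu$, so

$$\sum_{k\in I}\mu_k^2\le Cw^{2p+1}.\tag{16}$$

Define $e_k$ by

$$(\mathbf Hv_z)_k=T^{-p}\mu_k\,(v^{(p)})_z(x_k)+e_k.$$

Expand $v_z$ to degree $p$ around $y$. The remainder is $O(\eta^{p+1})$ at the points involved. Moving the argument of $(v^{(p)})_z$ from $y$ to $x_k$ changes its value by $O(\eta)$. Together with (16), this gives $\sum_{k\in I}e_k^2\le Cw\eta^{2p+2}$.

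Only $O(T/w)$ intervals $I$ in a partition into runs of length $w$ contribute. Therefore

$$\|\boldsymbol e\|\le CT^{1/2}\eta^{p+1},\qquad\|\mathbf Hv_z\|\le CT^{1/2}\eta^p.$$

For a test function $\phi$, define

$$Y_\phi(z)=\sum_i\sigma_i\phi_z(x_i),\qquad U_\phi(z)=T^{-p}\sum_k\mu_k\phi_z(x_k).$$

By (16), the sum of $|\mu_k|$ over $O(T)$ consecutive indices is $O(Tw^p)$. Thus $U_\phi=O(T\eta^p)$.

**Step 2: a nonnegative form.** The symmetric bilinear form

$$\mathcal B_z(u,v)=(1+\epsilon)\langle u_z,v_z\rangle-2\langle\mathbf Fu_z,\mathbf Fv_z\rangle$$

is positive semidefinite. For $z\in Z$, every retained index in the supports lies in $E^\circ$. Hence $2\langle\mathbf Ju_z,\mathbf Jv_z\rangle=\langle u_z,v_z\rangle+Y_{uv}(z)$. Substituting $\mathbf F=\mathbf J+\mathbf H$ and using Step 1 gives

$$\mathcal B_z(u,v)=-Y_{uv}(z)-2U_{uv^{(p)}+vu^{(p)}}(z)+O\big(T(\epsilon+\eta^{p+1})\big).\tag{17}$$

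Take $v=u$ with $u^2=\psi$. Nonnegativity gives $Y(z)\le CT(\epsilon+\eta^p)$, which is (a).

**Step 3: averaging, for odd $p$.** Let $u$ be a test function. The function $x\mapsto\int_Zu_z(x)^2\,dz$ has supremum and total variation $O(T)$. Its alternating sum over the design is $\int_ZY_{u^2}$, which is therefore $O(T)$.

Since $p$ is odd, $\int uu^{(p)}=0$. So a row $k$ contributes to $\int_ZU_{uu^{(p)}}$ only if $x_k$ is within $T$ of an end of $Z$. This integral is thus $O(T^2\eta^p)$, which is $O(nT\eta^{p+1})$ because $T^2\le nw$.

With $\mathcal E=\epsilon+\eta^{p+1}+1/n$, integrating (17) gives $\int_Z\mathcal B_z(u,u)\,dz\le CnT\mathcal E$. Since $2|\mathcal B_z(u,v)|\le\mathcal B_z(u,u)+\mathcal B_z(v,v)$, it follows that

$$\int_Z|\mathcal B_z(u,v)|\,dz\le CnT\mathcal E.\tag{18}$$

**Step 4: eliminating the filter.** Let $\zeta$ be a test function equal to one near the support of $\psi$. As functions of $t$, put

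$$(u_0,v_0)=(p\psi-t\psi',\ \zeta),\qquad(u_1,v_1)=(\psi',\ t\zeta).$$

Then $u_0v_0+u_1v_1=p\psi$ and $u_0v_0^{(p)}=u_1v_1^{(p)}=0$. Moreover,

$$v_0u_0^{(p)}+v_1u_1^{(p)}=-t\psi^{(p+1)}+t\psi^{(p+1)}=0.$$

When (17) is added over the two pairs, the terms $U$ cancel:

$$\mathcal B_z(u_0,v_0)+\mathcal B_z(u_1,v_1)=-pY(z)+O(T\mathcal E).$$

By (18), $\int_Z|Y|\le CnT\mathcal E$. As $p+1=2r$, this is (b). □

## C Proof of Theorem 4

Throughout, $s=\lceil18\log n\rceil$ and $\kappa=2$. When the design is $(s,2)$-regular, all gaps are $O(\log n)$.

**Step 1: the upper bound.** By Bernstein's inequality and a union bound, with probability $1-O(1/n)$ every alternating sum of $m$ consecutive gaps is $O(\sqrt{m\log n}+\log n)$. On a regular design and for $T\ge s$, an interval of length $T$ contains at most $2T$ complete gaps and two partial ones. Hence $M(T)\le C\sqrt{T\log n}$.

Take

$$T=\delta\,w\,(w^3/\log n)^{1/(4r-3)}.\tag{19}$$

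For fixed $\delta$ and large $n$, we have $T\ge w$, and

$$\sqrt{\log n}\;T^{-3/2}=\delta^{2r-3/2}(w/T)^{2r}=\delta^{-3/2}(\log n/w^3)^\beta.\tag{20}$$

For small $\delta$, condition (11) holds. Proposition 1 gives all the upper bounds.

**Step 2: linearising $Y$.** Let $w\le T=o(n)$. Let $\mathcal F$ be the $\sigma$-field generated by $x_n$ and the $x_i$ with $i\notin E$. For $k\in E$ with $1<k<n$, write

$$x_k=\bar x_k+d_kV_k,\qquad\bar x_k=\tfrac12(x_{k-1}+x_{k+1}),\qquad d_k=\tfrac12(x_{k+1}-x_{k-1}).$$

Given $\mathcal F$, the $V_k$ are independent and uniform on $[-1,1]$. Define

$$W(z)=\sum_ka_k(z)V_k,\qquad a_k(z)=\frac{d_k}T\,\psi'\!\left(\frac{\bar x_k-z}T\right).$$

On a regular design and for large $n$, the interval $Z_0=[n/8,n/4]$ lies in $Z$. For $z\in Z_0$, Taylor expansion around each $\bar x_k$ gives

$$Y(z)=\sum_k\left[\psi_z(x_k)-\tfrac12\psi_z(x_{k-1})-\tfrac12\psi_z(x_{k+1})\right]=W(z)+O\!\left(\frac{\log n}T\right).\tag{21}$$

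Indeed, each remainder is $O(d_k^2/T^2)$, we have $d_k=O(\log n)$, and the relevant $d_k$ add up to $O(T)$.

**Step 3: a tail bound for $W$.** The $d_k$ are independent, with $P(d_k\ge1/2)=2/e$. By Hoeffding's inequality, with probability $1-O(1/n)$ at least a third of every run of $s$ or more successive $d_k$ are at least $1/2$. Also, $|\psi'|$ is bounded away from zero on some interval. On a regular design, the image of that interval under $t\mapsto z+Tt$ contains at least $cT$ successive midpoints $\bar x_k$.

Hence the following $\mathcal F$-measurable event $\mathcal G$ has probability tending to one: for every $z\in Z_0$, at least $cT$ of the $|a_k(z)|$ are at least $c/T$.

On $\mathcal G$, for $z\in Z_0$ and integers $1\le\nu\le\log n$,

$$P\big(W(z)\ge c_1\sqrt{\nu/T}\ \big|\ \mathcal F\big)\ge24^{-\nu}.\tag{22}$$

To see this, split the terms into $\nu$ groups, each with at least $cT/(2\nu)$ of the large coefficients. The group sums are conditionally independent and symmetric. Each has a variance $v\ge c/(\nu T)$ and a fourth moment at most $3v^2$. By the Paley–Zygmund inequality and symmetry, each is at least $\sqrt{v/2}$ with probability at least $1/24$. This proves (22).

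Finally, values of $W$ at points at least $2T$ apart involve disjoint sets of $V_k$. They are therefore conditionally independent.

**Step 4: the lower bound for even $p$.** Take $T$ as in (19), now with $\delta$ a large constant. Then $T\le\delta n^{4/5}$. So $Z_0$ contains at least of order $n^{1/5}$ points that are $2T$ apart.

Use (22) with $\nu=\lfloor(\log n)/40\rfloor$, for which $24^{-\nu}\ge n^{-1/10}$. With probability tending to one, $W(z)\ge c\sqrt{\log n/T}$ at one of these points. The error in (21) is of smaller order. Proposition 2(a) gives

$$c\sqrt{\log n}\;T^{-3/2}\le C\{\epsilon+(w/T)^{2r}\},$$

with constants independent of $\delta$. By (20), the last term is absorbed for large $\delta$. Hence $\epsilon\ge c(\log n/w^3)^\beta$. The lower bound for $\gamma(w)$ follows from $\gamma(w)\ge\gamma^\circ(w)$.

**Step 5: the lower bound for odd $p$.** Take $T=Aw^{4r/(4r-3)}$ with $A$ large. Since $r\ge2$, we have $T\le Aw^{8/5}$. So $T^2\le nw$ for large $n$, and $1/n=o(T^{-3/2})$. Also $T/\log^2n\to\infty$, so the error in (21) is $o(T^{-1/2})$.

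Consider the Lebesgue measure of $\{z\in Z_0:W(z)\ge c_1T^{-1/2}\}$. On $\mathcal G$, its conditional mean is at least $|Z_0|/24$, by (22) with $\nu=1$. Its conditional variance is at most $4T|Z_0|$, by the independence in Step 3. Chebyshev's inequality and (21) give $\int_Z|Y|\ge cnT^{-1/2}$ with probability tending to one.

Proposition 2(b) now yields

$$cT^{-3/2}\le C\{\epsilon+A^{3/2-2r}T^{-3/2}+1/n\},$$

with constants independent of $A$. For large $A$, this gives $\epsilon\ge cT^{-3/2}\asymp w^{-3\beta}$. □
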